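# Non-variational Nash and Wardrop equilibria in aggregative games with coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a strongly monotone aggregative game with coupling constraints, the variational Nash and Wardrop equilibria are close when the number $M$ of agents is large. We ask whether the same is true of the sets of *all* Nash and *all* Wardrop equilibria. We first consider price-coupled games with finitely many agent types, polyhedral constraints and semialgebraic costs. If the private costs are strongly convex and the price is monotone, the two sets of equilibrium averages have a common limit for almost every capacity vector. The same holds if the price is strongly monotone and only the average is constrained. Exceptional capacities exist, and the strategies can stay apart on an open set of capacities. We then classify the grid structures for which convergence holds in the charging game of an arbitrarily heterogeneous fleet, with bounded charging rates and price slopes bounded above and away from zero. Under system-wide limits the two sets of loads are $O(1/M)$ apart for every feasible capacity. Under nested local limits every Nash load is $O(1/M)$-close to a Wardrop load, but the converse fails robustly with a single substation. Under crossing limits both directions can fail.

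## I. Introduction

A game with coupling constraints usually has a continuum of equilibria, because a scarce resource can be divided in many ways that no agent can improve on alone [2], [3]. The variational equilibria are those sustained by a common price on the resource. If a limit is enforced by refusing access once it is reached, nothing selects them.

Paccagnan, Gentile, Parise, Kamgarpour and Lygeros [1] define Nash and Wardrop equilibria of the same finite game with coupling constraints. A Wardrop agent in their sense ignores its effect on the price, but respects the capacity left by the others. They prove that every Wardrop equilibrium is an $O(1/M)$-approximate Nash equilibrium, and they bound the distance between the *variational* equilibria of the two kinds. Their definitions suggest a further question:

*Is every Wardrop equilibrium close to some Nash equilibrium, and every Nash equilibrium close to some Wardrop equilibrium?*

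### Distance between the equilibrium sets

The marginal costs of Nash and Wardrop agents differ by $O(1/M)$. Summed over the population, this can free as much capacity as one agent consumes. A rationed agent can then move, which frees capacity for others. We show the following for price-coupled games with polyhedral constraints.

- With finitely many types, semialgebraic costs and either of two strong monotonicity conditions, the two sets of averages converge to the same set for all capacities outside a closed null set (Theorem 1).
- The strategies need not converge, even for identical agents with strongly convex quadratic costs and on an open set of capacities (Proposition 1).

### Applications

*Charging of electric vehicles.* The charging model of [1] allows limits on the whole fleet and on subsets of it. Theorem 2 determines exactly which families of subsets guarantee each direction of approximation. It allows arbitrary heterogeneity, with bounded charging rates and price slopes bounded above and away from zero. For $n$ time slots the answer is as follows.

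| Constrained groups | Every Nash load is near a Wardrop load | Every Wardrop load is near a Nash load |
|---|---|---|
| only the whole fleet | yes, within $O(n^2/M)$ | yes, within $O(n^2/M)$ |
| nested or disjoint, some local | yes, within $O(n^2/M)$ | no |
| two groups cross | no | no |

The order $n^2/M$ is optimal. With one substation, a game can have a unique Nash equilibrium and a Wardrop equilibrium whose load stays at a fixed distance from it as $M$ grows.

*Route choice.* On a network with four nodes and affine travel times, the averages fail to converge at one capacity vector (Proposition 2). Hence the null set in Theorem 1 cannot be removed.

*Organization:* Sections II and III contain the model and the tools. Section IV treats general games, and Sections V and VI treat the two applications.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\Pi_U$ is the projection onto $U$, and $a_+=\max\{a,0\}$. The subvector of $b$ indexed by $S$ is $b_S$, and $\nabla p$ is the transposed Jacobian of $p$. For $U,V\subseteq\mathbb R^n$ we put
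$$e(U,V)=\sup_{u\in U}\inf_{v\in V}\|u-v\|_1,\qquad d_H(U,V)=\max\{e(U,V),e(V,U)\},$$
with $e(\emptyset,V)=0$.

## II. Problem formulation

Agent $i\in\{1,\dots,M\}$ chooses $x^i\in\mathcal X^i\subset\mathbb R^n$ and pays
$$J^i(x^i,\sigma(x))=v^i(x^i)+p(\sigma(x))^\top x^i,\qquad \sigma(x)=\frac1M\sum_{j=1}^M x^j .$$
The profile $x\in\mathcal X=\prod_i\mathcal X^i$ is *feasible* if
$$g(x):=\frac1M\sum_{i=1}^M A^ix^i\le b,$$
where $A^i\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ is the capacity vector. Constraint $j$ is *saturated* if $g_j(x)=b_j$. We write $\mathcal Q^i(x^{-i})$ for the strategies of agent $i$ that form a feasible profile with $x^{-i}$. The following holds throughout.

**Assumption 1.** The sets $\mathcal X^i$ are nonempty polytopes contained in a polytope $\mathcal X^0$. The functions $v^i$ and $p$ are continuously differentiable near $\mathcal X^0$. Each $v^i$ is convex, and $J^i(x^i,\sigma(x))$ is convex in $x^i$ for fixed $x^{-i}$.

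### A. Equilibrium sets

**Definition 1** ([1, Definitions 1 and 2]). A feasible profile $x$ is

- a *Nash equilibrium* if each $x^i$ minimizes $\xi\mapsto J^i\big(\xi,\sigma(x)+\frac1M(\xi-x^i)\big)$ over $\mathcal Q^i(x^{-i})$;
- a *Wardrop equilibrium* if each $x^i$ minimizes $\xi\mapsto J^i(\xi,\sigma(x))$ over $\mathcal Q^i(x^{-i})$.

We denote by $\Sigma_{\rm N}$ and $\Sigma_{\rm W}$ the sets of averages $\sigma(x)$ of all Nash and of all Wardrop equilibria. Both are nonempty whenever a feasible profile exists [1, Proposition 1 and Lemma 1].

## III. Connection with personal prices

The marginal costs of the two kinds of agents are
$$F^i_{\rm W}(x)=\nabla v^i(x^i)+p(\sigma(x)),\qquad F^i_{\rm N}(x)=F^i_{\rm W}(x)+\tfrac1M\nabla p(\sigma(x))\,x^i .$$
Let $F$ be either operator. We say that $x\in\mathcal X$ is *supported* by the personal prices $\lambda^1,\dots,\lambda^M\in\mathbb R^m_{\ge0}$ if
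$$\big(F^i(x)+A^{i\top}\lambda^i\big)^\top(\xi-x^i)\ge0\qquad\text{for all } i \text{ and all }\xi\in\mathcal X^i. \tag{1}$$
Equivalently, $x$ is a fixed point of the continuous map
$$x^i\mapsto\Pi_{\mathcal X^i}\big[x^i-F^i(x)-A^{i\top}\lambda^i\big],\qquad i=1,\dots,M. \tag{2}$$
The next characterization is standard [3], [4].

**Lemma 1.** A feasible profile is a Nash (Wardrop) equilibrium if and only if it is supported, for $F_{\rm N}$ (for $F_{\rm W}$), by personal prices that vanish on all unsaturated constraints.

*Proof.* These are the Karush–Kuhn–Tucker conditions of the problems in Definition 1. Each problem has a convex differentiable objective and polyhedral constraints. ∎

The variational equilibria are those for which one can take $\lambda^1=\dots=\lambda^M$. An *optimal response* of agent $i$ to $(z,\lambda)$ is a minimizer of $v^i(\xi)+(p(z)+A^{i\top}\lambda)^\top\xi$ over $\mathcal X^i$.

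We also use generic bi-Lipschitz triviality. It is due to Parusiński [5], who proved it for subanalytic sets using the Lipschitz stratifications introduced by Mostowski.

**Lemma 2** ([5]). Let $P\subset\mathbb R^d$ be compact and semialgebraic, and let $h:\mathbb R^d\to\mathbb R^s$ be polynomial. There is a closed Lebesgue-null set $\mathcal B\subset\mathbb R^s$ such that every $u_0\notin\mathcal B$ has a neighborhood $U$ and a bi-Lipschitz bijection
$$\Phi:\big(P\cap h^{-1}(u_0)\big)\times U\to P\cap h^{-1}(U)\qquad\text{with}\qquad h(\Phi(\omega,u))=u .$$
The fibers may be empty.

## IV. Distance between the equilibrium sets in large populations

We consider a sequence of games with $M\to\infty$ and a fixed capacity vector $b$.

**Assumption 2.** The data $(\mathcal X^i,v^i,A^i)$ of every agent equal one of finitely many types $(\mathcal X_k,v_k,A_k)$, $k=1,\dots,T$. The types, $\mathcal X^0$ and $p$ do not depend on $M$. The functions $v_k$ and $p$ are semialgebraic, and $p$ is monotone on $\mathcal X^0$. The fraction $w^M_k$ of agents of type $k$ tends to $w_k>0$.

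Under this assumption personal prices can be bounded. Condition (1) says that $-F^i(x)$ is a nonnegative combination of rows of $A^i$ and of active constraint normals of $\mathcal X^i$. By Carathéodory's theorem for cones, a linearly independent subfamily suffices. There are finitely many such subfamilies, and $F^i$ is bounded uniformly in $M$. So there is a constant $\bar\lambda$ such that the prices in Lemma 1 can always be taken in $[0,\bar\lambda]^m$.

We now describe the limit set. A *population state* $\omega$ consists of weights $w_{k\ell}\ge0$, prices $\lambda_{k\ell}\in[0,\bar\lambda]^m$ and strategies $\xi_{k\ell}\in\mathcal X_k$, for $k=1,\dots,T$ and $\ell=0,\dots,n$. Its average and its resource usage are
$$z(\omega)=\sum_{k,\ell}w_{k\ell}\,\xi_{k\ell},\qquad \beta(\omega)=\sum_{k,\ell}w_{k\ell}A_k\xi_{k\ell}.$$
We require that $\sum_\ell w_{k\ell}=w_k$, and that each $\xi_{k\ell}$ is an optimal response of type $k$ to $(z(\omega),\lambda_{k\ell})$.

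For $S\subseteq\{1,\dots,m\}$, let $P_S$ be the set of states whose prices vanish outside $S$. A state is *$\tau$-admissible* if $\beta_j(\omega)\le b_j+\tau$ for all $j$, and $\omega\in P_S$ for $S=\{j:|\beta_j(\omega)-b_j|\le\tau\}$. We define
$$\Sigma_\infty(b)=\{z(\omega):\omega\text{ is }0\text{-admissible}\}.$$

**Theorem 1.** Let Assumptions 1 and 2 hold, together with one of the following conditions.

1. Every $v_k$ is strongly convex. In this case put $\rho_M=1/M$.
2. The price $p$ is strongly monotone on $\mathcal X^0$ and $A_1=\dots=A_T$. In this case put $\rho_M=1/\sqrt M$.

Then there is a closed Lebesgue-null set $\mathcal B\subset\mathbb R^m$ with the following property. For every $b\notin\mathcal B$ there is $C$ such that, for all large $M$,
$$d_H(\Sigma_{\rm N},\Sigma_\infty(b))+d_H(\Sigma_{\rm W},\Sigma_\infty(b))\le C\big(\rho_M+\|w^M-w\|_1\big).$$
In particular $d_H(\Sigma_{\rm N},\Sigma_{\rm W})$ obeys the same bound.

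The proof uses the next estimate, which adapts the monotonicity argument of [1, Theorem 1]. It is proved in the Appendix.

**Lemma 3.** Under the hypotheses of Theorem 1 there is $C$, independent of $M$, with the following property. Let $x\in\mathcal X$ be supported by $(\lambda^i)$ for $F_{\rm N}$ or for $F_{\rm W}$. Let $z\in\mathcal X^0$, $\beta\in\mathbb R^m$ and $\eta\ge0$. Let $I$ be a set of at least $(1-\eta)M$ agents, and for $i\in I$ let $\xi^i$ be an optimal response to $(z,\lambda^i)$. If
$$\Big\|\frac1M\sum_{i\in I}\xi^i-z\Big\|\le\eta\quad\text{and}\quad\Big\|\frac1M\sum_{i\in I}A^i\xi^i-\beta\Big\|\le\eta,$$
then $\|\sigma(x)-z\|+\|g(x)-\beta\|\le C(\rho_M+\eta)$.

*Proof of Theorem 1.* Each $P_S$ is compact, and it is semialgebraic by the Tarski–Seidenberg theorem. For $S\ne\emptyset$, let $\mathcal B_S$ be the null set given by Lemma 2 for the map $\beta_S$ on $P_S$. Put $\mathcal B=\bigcup_{S\ne\emptyset}\{b:b_S\in\mathcal B_S\}$ and fix $b\notin\mathcal B$. Write $\delta=\rho_M+\|w^M-w\|_1$. Below, $C_0$ is a sufficiently large constant independent of $M$.

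*Step 1: from equilibria to states.* Let $y$ be an equilibrium of either kind, with saturated set $S$ and supporting prices $\lambda^i\in[0,\bar\lambda]^m$ as in Lemma 1. Give each agent $i$ of type $k$ the mass $\mu_i=w_k/(Mw_k^M)$. Then $\sum_i|\mu_i-1/M|=\|w^M-w\|_1$.

Apply Brouwer's theorem to (2) for $F_{\rm W}$, with the average replaced by the $\mu$-weighted average. This yields optimal responses $\xi^i$ to $(z,\lambda^i)$ with $z=\sum_i\mu_i\xi^i$. By Carathéodory's theorem, the weighted sum of the strategies of each type can be reproduced by reweighting $n+1$ of them. We obtain $\omega\in P_S$ with $z(\omega)=z$ and $\beta(\omega)=\sum_i\mu_iA^i\xi^i$. Lemma 3 gives
$$\|\sigma(y)-z(\omega)\|+\|g(y)-\beta(\omega)\|\le C_0\delta .$$
In particular $\omega$ is $C_0\delta$-admissible.

It now suffices to show that, for every $C_0\delta$-admissible state $\omega_0$, each of $\Sigma_{\rm N}$, $\Sigma_{\rm W}$ and $\Sigma_\infty(b)$ contains a point within $O(\delta)$ of $z(\omega_0)$.

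*Step 2: from states to personal prices.* Let $M_k=Mw_k^M$. Given $\omega\in P_S$, cut $[0,M_k]$ into consecutive intervals of lengths $M_kw_{k\ell}/w_k$. Consider the step function equal to $\lambda_{k\ell}$ on the $\ell$th interval, and give the $j$th agent of type $k$ its integral over $[j-1,j]$. The resulting price profile $\Lambda(\omega)$ is continuous in $\omega$ and vanishes outside $S$.

For all but at most $n$ agents of each type, the unit interval lies inside one of the pieces. Such an agent receives some $\lambda_{k\ell}$, and we put $\xi^i=\xi_{k\ell}$. The number of these agents with index $(k,\ell)$ is within $2$ of $M_kw_{k\ell}/w_k$. Lemma 3 therefore applies with $\eta=O(\delta)$. Every $x$ supported by $\Lambda(\omega)$, for either operator, satisfies
$$\|\sigma(x)-z(\omega)\|+\|g(x)-\beta(\omega)\|\le C_0\delta. \tag{3}$$

*Step 3: choice of the saturated constraints.* By Lemma 2 there are $C_1,\tau_0>0$ with the following property. Suppose that $\omega_0\in P_S$ and $\|\beta_S(\omega_0)-b_S\|_\infty\le\tau\le\tau_0$. Then there is a continuous map $s$ from the cube $U=\{u:\|u-b_S\|_\infty\le\tau\}$ to $P_S$ such that
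$$\beta_S(s(u))=u,\qquad \|z(s(u))-z(\omega_0)\|+\|\beta(s(u))-\beta(\omega_0)\|\le C_1\tau. \tag{4}$$
Indeed, write $\omega_0=\Phi(\omega',\beta_S(\omega_0))$ and take $s=\Phi(\omega',\cdot)$. For $S=\emptyset$ the cube is a point and we take $s\equiv\omega_0$.

Let $\omega_0$ be $C_0\delta$-admissible. Consider the $m+1$ disjoint intervals $(\tau,(C_1+1)\tau]$ with $\tau=(C_1+1)^qC_0\delta$, $q=0,\dots,m$. One of them contains none of the $m$ slacks $b_j-\beta_j(\omega_0)$. Fix this $\tau$, which is at most $\tau_0$ for large $M$, and let $S=\{j:|b_j-\beta_j(\omega_0)|\le\tau\}$. Then $\omega_0\in P_S$ and
$$b_j-\beta_j(\omega_0)>(C_1+1)\tau\qquad\text{for } j\notin S. \tag{5}$$
By (4) and (5), the state $s(b_S)$ is $0$-admissible. This gives the required point of $\Sigma_\infty(b)$.

*Step 4: exact saturation.* Let $F$ be either operator. On $\mathcal X\times U$, combine the map (2) for the prices $\Lambda(s(u))$ with
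$$u\mapsto\Pi_U\big[u+b_S-g_S(x)\big].$$
Brouwer's theorem gives a fixed point $(x,u)$. The profile $x$ is supported by $\Lambda(s(u))$, so (3) and (4) give $\|g_S(x)-u\|\le C_0\delta\le\tau$. Hence $u+b_S-g_S(x)$ already lies in $U$, and the fixed point equation reduces to $g_S(x)=b_S$.

By (3), (4) and (5), the constraints outside $S$ hold as well. Lemma 1 shows that $x$ is an equilibrium of the chosen kind. Finally, $\|\sigma(x)-z(\omega_0)\|\le(C_1+1)\tau\le(C_1+1)^{m+1}C_0\delta$. ∎

With strongly convex private costs, the variational equilibria are $O(1/\sqrt M)$ apart as strategy profiles [1, Theorem 1]. This does not extend to the equilibrium sets, even for almost every capacity.

**Proposition 1.** Let $n=m=2$ and $p(z)=z$, and let all agents have
$$\mathcal X^i=\{\xi\in[0,5]^2:\xi_1+\xi_2\ge3\},\qquad v^i(\xi)=\tfrac12\|\xi-(4.5,\,8)\|^2,\qquad A^i=I .$$
For every $b\in[2.49,2.51]\times[1.99,2.01]$ and all large $M$, there is a Wardrop equilibrium $y$ such that $\|x-y\|>0.1$ for every Nash equilibrium $x$.

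The proof is in the Appendix.

### A. Comparison with the literature

Haurie and Marcotte [6] compare Nash and Wardrop equilibria of replicated routing games without coupling constraints. The distance bounds of [1] allow coupling constraints and arbitrary heterogeneity, and [7] extends them to nonsmooth costs. Both concern variational equilibria only. For general equilibria, the results we know bound the gain from a deviation. This is the case of [1, Proposition 2] and of its recent counterpart for uncertain constraints [8, Theorem 3]. Such bounds do not produce an exact equilibrium nearby, and our examples show that there may be none.

For exact replicas, Theorem 1 gives for the whole sets the same orders in $M$ that [1] and [7] give for the variational averages. It is more restrictive than those results in requiring finitely many semialgebraic types, and its constant is not explicit.

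Jacquot and Wan [9] observe that the definition of a generalized equilibrium does not carry over to a continuum of agents, because one agent cannot affect the constraint. Under the hypotheses of Theorem 1, the set $\Sigma_\infty(b)$ supplies a limit notion for almost every capacity. It is related to the capacitated user equilibria of nonatomic routing, whose multiplicity and inefficiency are studied in [10].

Several ideas in our proofs are classical. Discarding a closed null set of parameters follows Debreu [11], and Step 2 is a continuous form of Shapley–Folkman rounding [12]. Section V uses an exchange argument of the kind that gives proximity bounds in congestion games without coupling constraints (see [13] and its references). It also uses the substitutes property of [14], and a fixed point with price ceilings and rationing in the spirit of [15].

## V. Charging of electric vehicles

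We take the model of [1, Section VI], including the local limits suggested there. Assumption 2 is not needed in this section.

### Constraints

Vehicle $i$ charges over $n$ slots, with
$$\mathcal X^i=\Big\{\xi\in\mathbb R^n:\ 0\le\xi_t\le\tilde x^i_t,\ \ \sum_t\xi_t=\theta^i\Big\},\qquad \tilde x^i_t\le\tilde x^0 .$$
The energy requirement is an inequality in [1]. With positive increasing prices and no private costs, the two versions have the same equilibria.

Each vehicle belongs to a zone from a finite set $\mathcal Z$. A *grid structure* is a family $\mathcal L$ of nonempty subsets of $\mathcal Z$. We write $i\in G$ if the zone of vehicle $i$ lies in $G$. The coupling constraints are
$$\sigma_{G,t}(x):=\frac1M\sum_{i\in G}x^i_t\le K_{G,t},\qquad G\in\mathcal L,\quad t=1,\dots,n .$$
Slot $t$ is *blocked* for vehicle $i$ if some constraint $(G,t)$ with $i\in G$ is saturated. The family $\mathcal L$ is *laminar* if any two members are nested or disjoint, as in a radial network.

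### Cost function

Vehicle $i$ pays $\sum_tp_t(\sigma_t(x))\,x^i_t$, where $0<\alpha\le p_t'\le L$ on $[0,\tilde x^0]$. We put
$$\Gamma=\frac{n(n-1)L\tilde x^0}{\alpha M}.$$

### A. Theoretical guarantees

**Theorem 2.** Fix a grid structure $\mathcal L$, and consider charging games with this structure that satisfy Assumption 1 and have a feasible profile.

1. If $\mathcal L\subseteq\{\mathcal Z\}$, then every such game satisfies $d_H(\Sigma_{\rm N},\Sigma_{\rm W})\le\Gamma$. This remains true with arbitrary continuously differentiable convex private costs $v^i(\xi)=\sum_tv^i_t(\xi_t)$.
2. If $\mathcal L$ is laminar, then every such game satisfies $e(\Sigma_{\rm N},\Sigma_{\rm W})\le\Gamma$.
3. If $\mathcal L\not\subseteq\{\mathcal Z\}$, then for every $M$ divisible by $3$ there is a game with a unique Nash equilibrium and $e(\Sigma_{\rm W},\Sigma_{\rm N})\ge0.6$. These games are replicas of one game with $n=3$. The inequality persists under perturbations of the energy requirements, the capacities and the prices (in the $C^1$ norm), of a size independent of $M$.
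4. If $\mathcal L$ is not laminar, then for every $M$ divisible by $3$ there is a game with $n=\alpha=L=\tilde x^0=3$ and $e(\Sigma_{\rm N},\Sigma_{\rm W})\ge4/3$.

Moreover, for $n\ge2$ and every $M\ge n^3$ divisible by $n-1$, some game has $e(\Sigma_{\rm N},\Sigma_{\rm W})\ge\Gamma/8$.

*Proof.* Statements 1) and 2) and the last claim are proved in the Appendix.

For 3) and 4) we use three classes of $N=M/3$ vehicles. Write $f_t=3\sigma_t$ and $p_t(\sigma_t)=P_t(f_t)$. The Nash marginal cost of vehicle $i$ in slot $t$ is then $P_t+P_t'x^i_t/N$. Capacities that are not specified exceed $\tilde x^0$, so they are never saturated.

3\) Take $G\in\mathcal L$ with $G\ne\mathcal Z$ and call it the substation. The classes are as follows.

| Class | Location | Available slots | Energy |
|---|---|---|---|
| early | in $G$ | 1, 2 | 1 |
| flexible | in $G$ | 2, 3 | 8 |
| outside | not in $G$ | 2, 3 | 16 |

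The maximum rate is $17$ in available slots and $0$ otherwise. The substation has $3K_{G,t}=7$ in every slot. The prices are $P_1(f)=H+f$ with $H\ge30$, and $P_2(f)=P_3(f)=1+f$. We allow each $\theta^i$, each $3K_{G,t}$, and each of the functions $P_t$ and $P_t'$ to deviate from these values by at most $0.1$.

*No Nash equilibrium saturates the substation.* Its scaled load $3\sigma_{G,1}$ in slot 1 is at most $1.1$. Suppose it is saturated in slot $s$, where $\{s,t\}=\{2,3\}$. Its scaled load is then at least $6.9$ in slot $s$ and at most $9.2-6.9=2.3$ in slot $t$. Some flexible vehicle has $x^i_s\ge6.9-1.1=5.8$, and hence $x^i_t\le2.3$. This vehicle can shift energy from $s$ to $t$, so
$$P_s-P_t\le\big(P_t'x^i_t-P_s'x^i_s\big)/N<0 .$$
An outside vehicle with $x^i_t>0$ can shift energy from $t$ to $s$. Since $P_s<P_t$, its optimality requires $P'_tx^i_t\le P'_sx^i_s$. Thus every outside vehicle has $0.9\,x^i_t\le1.1\,x^i_s$, that is, $x^i_t-x^i_s\le0.1\,\theta^i\le1.61$. It follows that
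$$f_s-f_t\ge6.9-2.3-1.61>0.2 .$$
This gives $P_s>P_t$, a contradiction.

Slot 2 is therefore open to the early vehicles. Since $f_2\le25.3$, their marginal cost is below $28$ in slot 2, and it is at least $29.9$ in slot 1. Hence $\sigma_1=0$ at every Nash equilibrium. By Lemma 1, every Nash equilibrium also satisfies (1) with zero prices. For the unperturbed affine prices $F_{\rm N}$ is strongly monotone [1, Lemma 3], so the Nash equilibrium is unique.

*A distant Wardrop equilibrium.* Let every flexible vehicle charge exactly $3K_{G,2}$ in slot 2 and the rest in slot 3. Let the early vehicles charge only in slot 1. If the outside vehicles charge only in slot 2 then $P_2>P_3$, and if they charge only in slot 3 then $P_2<P_3$. Choose an intermediate split with $P_2=P_3$.

The flexible and outside vehicles are now indifferent, and slot 2 is blocked for the early vehicles. This is a Wardrop equilibrium with $\sigma_1\ge0.3$. All loads have the same total, so its $\ell_1$ distance from $\Sigma_{\rm N}$ is at least $0.6$.

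4\) Take $G_1,G_2\in\mathcal L$ that are neither nested nor disjoint. A central class lies in $G_1\cap G_2$, may use slots 2 and 3, and needs energy $3$. For $j=1,2$, an early class lies in $G_j\setminus G_{3-j}$, may use slots 1 and 2, and needs energy $1$. The maximum rate in available slots is $3$. Let $3K_{G_j,2}=1$ and
$$P_1(f)=7+f,\qquad P_2(f)=2+\tfrac1N+f,\qquad P_3(f)=1+f .$$

Let the central vehicles play $(0,1,2)$ and the early vehicles play $(1,0,0)$. Slot 2 is blocked for everyone, and a central vehicle has marginal cost $3+2/N$ in both of its slots. This is a Nash equilibrium with $f=(2,1,2)$.

Now take any Wardrop equilibrium, and let $a$ be the mean charge of the central class in slot 2. Since $P_2\le5<P_1$, each early class fills the remaining capacity $1-a$ of its group. Thus $f_2=2-a$ and $f_3=3-a$, so $P_2-P_3=1/N>0$. Slot 3 is never blocked, which forces $a=0$ and $f=(0,2,3)$. The two averages are at distance $4/3$. ∎

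**Remark 1.** In 3), a Wardrop vehicle is indifferent between two slots of equal price and may occupy the whole substation in one of them. A Nash vehicle has an incentive of order $1/M$ to spread its load, and this is enough to keep the substation open. As $H\to\infty$, the ratio between the total bills at the two equilibria is unbounded. The unperturbed example has three types and works on an open set of capacities. Hence the hypothesis $A_1=\dots=A_T$ cannot be dropped from the second case of Theorem 1.

## VI. Route choice in a road network

As in [1, Section VII], driver $i$ chooses a unit flow $x^i\in[0,1]^E$ between its origin and destination. It pays
$$\frac\gamma2\|x^i-\tilde x^i\|^2+\sum_et_e(\sigma_e(x))\,x^i_e,$$
where $\tilde x^i$ is a preferred flow. Some edges have capacities $\sigma_e\le K_e$. With finitely many driver types in converging positive proportions, Theorem 1 gives conditions for convergence at almost every $K$. In contrast with charging, capacities on the average alone do not give convergence at every $K$.

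Consider the following network on the nodes $o',o,u,w$, with travel times $t_e(\sigma_e)=d_e+3\sigma_e$.

| Edge $e$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Arc | $o\to u$ | $o\to w$ | $w\to u$ | $u\to w$ | $o'\to u$ | $o'\to o$ |
| $d_e$ | 1 | 1 | 20 | 20 | 3.5 | 1 |

The capacities are $K_1=1/2$ and $K_2=1/3$, and they can be satisfied strictly. There are three classes of $N=M/3$ drivers.

- Class 1 travels from $o$ to $u$ and prefers edge 1.
- Class 2 travels from $o$ to $w$ and prefers edge 2.
- Class 3 travels from $o'$ to $u$ and prefers an equal split between edge 5 and the route $(6,1)$.

**Proposition 2.** For every $\gamma\in[0,1]$ and every $M$ divisible by $3$, this game has $e(\Sigma_{\rm W},\Sigma_{\rm N})\ge2/3$.

*Proof.* Send class 1 along the detour $(2,3)$ and class 2 along the detour $(1,4)$, and let class 3 use its preferred split. Edges 1 and 2 are saturated, so classes 1 and 2 have no feasible deviation. Class 3 cannot enter edge 2, and it sees $t_6+t_1=4=t_5$. This is a Wardrop equilibrium with $\sigma_3=\sigma_4=1/3$.

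Now take a Nash equilibrium. Marginal costs on edge $e$ lie in $[d_e-1,d_e+5]$. So no driver uses the cycle $(3,4)$, and class 3 does not use edge 3. Let $a_1,a_2$ be the mean detour flows of classes 1 and 2, and let $a_3$ be the mean flow of class 3 on $(6,1)$. Then
$$3\sigma_1=1-a_1+a_2+a_3\le\tfrac32,\qquad 3\sigma_2=1+a_1-a_2\le1 .$$
For $j=1,2$, the same marginal cost bounds show that $a_j>0$ requires edge $j$ to be saturated.

Suppose that $a_2>0$. Then edge 2 is saturated, so $a_1=a_2>0$. Then edge 1 is saturated, so $a_3=1/2$ and $t_6+t_1=t_5$. Some driver of class 3 sends $s\ge1/2$ along $(6,1)$. Its marginal cost on that route exceeds the one on edge 5 by $(3s-1)/N+3\gamma(s-\frac12)>0$, a contradiction. Hence $a_1\le a_2=0$, and $\sigma_3=\sigma_4=0$. ∎

## VII. Conclusions

The closeness of Nash and Wardrop equilibria extends only in part beyond the variational ones. For finitely many semialgebraic types, under the conditions of Theorem 1, it holds for the averages at almost every capacity, but it can fail for the strategies. For heterogeneous charging fleets, approximation in both directions is guaranteed exactly when all limits are system-wide. Approximation of Nash loads by Wardrop loads is guaranteed exactly when the constrained groups are laminar. We leave open whether Theorem 1 extends to arbitrarily heterogeneous populations, and which Wardrop loads of a radial grid are limits of Nash loads.

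## Appendix: Proofs

### Proof of Lemma 3

Let $R$ and $L$ bound $\|\xi\|$ and $\|\nabla p\|$ on $\mathcal X^0$. Let $\gamma\ge0$ be a common strong convexity constant of the $v_k$, and let $\alpha\ge0$ be a monotonicity constant of $p$. Put
$$D^2=\frac1M\sum_{i\in I}\|x^i-\xi^i\|^2,\qquad s=\|\sigma(x)-z\|,\qquad \eta'=(1+R)\eta .$$
The vector $\frac1M\sum_{i\in I}(x^i-\xi^i)$ is within $\eta'$ of $\sigma(x)-z$. In particular $s\le D+\eta'$.

For $i\in I$, add (1) tested at $\xi^i$ to the optimality condition of $\xi^i$ tested at $x^i$. The personal prices cancel. Averaging, and using $\|F^i_{\rm N}-F^i_{\rm W}\|\le LR/M$, we obtain
$$\gamma D^2+\alpha s^2\le\frac{LR}{M}D+L\eta's .$$

In the first case of Theorem 1, $\gamma>0$. Substituting $s\le D+\eta'$ gives $D=O(1/M+\eta)$. This bounds $s$, and also $\|g(x)-\beta\|\le\max_k\|A_k\|(D+R\eta)+\eta$.

In the second case, $\alpha>0$. Substituting $D\le2R$ gives $s=O(1/\sqrt M+\eta)$. With the common matrix $A$ we have $g(x)=A\sigma(x)$ and $\|\beta-Az\|\le(1+\|A\|)\eta$, which bounds $\|g(x)-\beta\|$. ∎

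### Proof of Proposition 1

Put $u=4.5-b_1\in[1.99,2.01]$. Since $0<3-u\le1.01$, there is an integer $k$ with
$$a:=Mb_1-(M-1)u-k(3-u)\in[0.4,1.5].$$
For large $M$ we have $k/M\in[0.48,0.52]$, and so $h:=Mb_2/(M-k)\in[3.8,4.2]$.

Let $y$ place $k$ agents at $(3,0)$, one agent at $(a,h)$, and the other $M-k-1$ agents at $(u,h)$. Then $\sigma(y)=b$, so a deviating agent can only lower its coordinates. The agents at $(3,0)$ cannot do so. The others have $F^i_{\rm W}(y)=(y^i_1-u,\ h-8+b_2)\le0$. Hence $y$ is a Wardrop equilibrium.

Suppose that $x$ is a Nash equilibrium with $\|x-y\|\le0.1$. The first component of $F^i_{\rm N}(x)$ is $(1+1/M)x^i_1-4.5+\sigma_1(x)$. For the agent near $(a,h)$ it is negative, so the first constraint must be saturated. The component therefore equals $(1+1/M)x_1^i-u$ for every agent.

An agent with $x^i_1>0$ and $x^i_1+x^i_2>3$ can lower $x^i_1$, so it has $x^i_1\le u-u/(M+1)$. This applies to the agents near $(u,h)$, and it rules out $x^i_1>3$ for the agents near $(3,0)$. Thus
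$$0=\sum_i(x^i_1-y^i_1)\le0.1-\frac{(M-k-1)u}{M+1}.$$
The right side is negative for large $M$, a contradiction. ∎

### Proof of Theorem 2, statement 1)

Put $\varepsilon=L\tilde x^0/M$. Every component of $F^i_{\rm N}-F^i_{\rm W}$ lies in $[0,\varepsilon]$. Write the constraints as $\sigma_t\le K_t$, with $K_t>\tilde x^0$ if $\mathcal L$ is empty. Let $y$ be an equilibrium of either kind, with prices $\lambda^i$ as in Lemma 1, and let $\hat\lambda=\max_{i,t}\lambda^i_t$. We construct an equilibrium $x$ of the other kind.

*The fixed point.* For $\mu\in U=[-\hat\lambda,n\varepsilon]^n$, give vehicle $i$ the personal prices $(\lambda^i_t+\mu_t)_+$. Combine (2), for the operator of the other kind, with $\mu\mapsto\Pi_U[\mu+\sigma(x)-K]$. Brouwer's theorem gives $(x,\mu)$ such that $x$ is supported by these prices and
$$\sigma_t(x)<K_t\ \Rightarrow\ \mu_t=-\hat\lambda,\qquad \sigma_t(x)>K_t\ \Rightarrow\ \mu_t=n\varepsilon. \tag{6}$$
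All personal prices vanish in slots with spare capacity. So $x$ is an equilibrium as soon as it is feasible.

Define
$$\begin{aligned}
\Delta_t&=\sigma_t(x)-\sigma_t(y),\\
\phi_t&=p_t(\sigma_t(x))-p_t(\sigma_t(y))+(\mu_t)_+,\\
\phi^i_t&=p_t(\sigma_t(x))-p_t(\sigma_t(y))+(\lambda^i_t+\mu_t)_+-\lambda^i_t .
\end{aligned}$$
Here $\phi^i_t$ is the change in the total price seen by vehicle $i$. Always $\phi^i_t\le\phi_t$. Moreover,
$$\phi_t>0\ \Rightarrow\ \Delta_t\ge0\ \text{ and }\ \phi^i_t=\phi_t\text{ for all }i. \tag{7}$$
If $\mu_t>0$, this holds because (6) gives $\sigma_t(x)\ge K_t\ge\sigma_t(y)$. If $\mu_t\le0$, then $\phi_t>0$ and (6) give $\sigma_t(y)<\sigma_t(x)\le K_t$. Hence all $\lambda^i_t$ vanish, and (7) holds again.

*An exchange inequality.* Suppose that $x^i_t>y^i_t$ and $x^i_s<y^i_s$. Within $\mathcal X^i$, energy can be moved from $s$ to $t$ at $y^i$, and from $t$ to $s$ at $x^i$. Add the two corresponding instances of (1). The derivatives of $v^i_s$ and $v^i_t$ are nondecreasing, and only one of the two profiles carries the Nash term. We get
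$$x^i_t>y^i_t\ \text{ and }\ x^i_s<y^i_s\quad\Rightarrow\quad\phi^i_t\le\phi^i_s+\varepsilon. \tag{8}$$

*The bound.* If $\Delta=0$, then $x$ is feasible and we are done. Otherwise some $\Delta_s$ is negative, because $\sum_t\Delta_t=0$. By (7), at most $n-1$ slots have $\phi_t>0$. List their values as $c_1\le\dots\le c_q$, and put $c_0=0$.

Let $\Delta_t>0$. Then $\phi_t>0$, so slot $t$ occupies some position $j$ in the list. We claim that $c_l-c_{l-1}\le\varepsilon$ for all $l\le j$. Suppose this fails for some $l$, and let $V=\{s:\phi_s\ge c_l\}$, which contains $t$. By (7), every vehicle has $\phi^i_s>\phi^i_{s'}+\varepsilon$ for all $s\in V$ and $s'\notin V$. By (8), no vehicle charges more in a slot of $V$ and less in a slot outside $V$. Each vehicle's total is fixed, so $\sum_{s\in V}\Delta_s\le0$. This contradicts (7) and $\Delta_t>0$.

Consequently
$$\alpha\Delta_t+(\mu_t)_+\le\phi_t\le j\varepsilon\le(n-1)\varepsilon .$$
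A slot with $\sigma_t(x)>K_t$ would have $\Delta_t>0$ and $\mu_t=n\varepsilon$, which is now excluded. So $x$ is feasible. Distinct slots occupy distinct positions, and therefore
$$\|\Delta\|_1=2\sum_t(\Delta_t)_+\le\frac{2\varepsilon}{\alpha}\sum_{j=1}^{n-1}j=\Gamma. \qquad ∎$$

### Proof of Theorem 2, statement 2)

Let $y$ be a Nash equilibrium, let $\pi^0=p(\sigma(y))$, and put $\varepsilon=L\tilde x^0/M$. We round the prices up until $y$ is optimal for price takers. We then find a Wardrop equilibrium whose prices lie below the rounded ones.

*Price ceilings.* Draw an arc $s\to t$ if some vehicle $i$ has $y^i_s>0$ and $y^i_t<\tilde x^i_t$, and slot $t$ is not blocked for $i$ at $y$. The Nash condition gives $\pi^0_s\le\pi^0_t+\varepsilon$ along every arc. Let $\bar\pi_t$ be the largest $\pi^0_s$ over the slots $s$ from which $t$ can be reached, including $t$ itself. Then $\bar\pi\ge\pi^0$, and $\bar\pi_s\le\bar\pi_t$ along every arc.

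Suppose that exactly $j$ slots have a price strictly above $\pi^0_t$. A simple path ending at $t$ meets a slot of price at most $\pi^0_t$ within its first $j$ arcs. So $\bar\pi_t\le\pi^0_t+j\varepsilon$. Summing over $t$ gives
$$\sum_t(\bar\pi_t-\pi^0_t)\le\frac{n(n-1)}2\,\varepsilon. \tag{9}$$

Let $\nu^i=\max\{\bar\pi_s:y^i_s>0\}$, with $\nu^i=-\infty$ if $y^i=0$. Put $q^i_t=\max\{\bar\pi_t,\nu^i\}$ if $t$ is blocked for $i$ at $y$, and $q^i_t=\bar\pi_t$ otherwise. By construction,
$$y^i_s>0\ \text{ and }\ y^i_t<\tilde x^i_t\quad\Rightarrow\quad q^i_s\le\nu^i\le q^i_t. \tag{10}$$

*Substitutes.* Fix $\eta>0$. Let $\xi^i(r)$ be the minimizer of $r^\top\xi+\frac\eta2\|\xi-y^i\|^2$ over $\mathcal X^i$, which is continuous in $r$. We claim that
$$r\le q^i\ \text{ and }\ r_t=q^i_t\quad\Rightarrow\quad\xi^i_t(r)\le y^i_t. \tag{11}$$
If $\xi^i_t(r)>y^i_t$, then $\xi^i_s(r)<y^i_s$ for some $s$. Optimality of $\xi^i(r)$ against a shift from $t$ to $s$ gives $r_t<r_s$. But (10) gives $r_s\le q^i_s\le q^i_t=r_t$. This proves (11).

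*The fixed point.* The unknowns are public prices $\pi_t\in[p_t(0),\bar\pi_t]$ and rationing levels $a_{G,t}\in[0,1]$. They determine
$$r^i_t=\pi_t+(q^i_t-\pi_t)\max_{G\ni i}a_{G,t},\qquad x^i=\xi^i(r^i),$$
where an empty maximum is $0$. Note that $\pi\le r^i\le q^i$. Take a Brouwer fixed point of
$$\pi_t\mapsto\min\{\bar\pi_t,\ p_t(\sigma_t(x))\},\qquad a_{G,t}\mapsto\Pi_{[0,1]}\big[a_{G,t}+\sigma_{G,t}(x)-K_{G,t}\big].$$
It has three properties.

(a) *The profile $x$ is feasible.* If constraint $(G,t)$ were violated, then $a_{G,t}=1$. Every $i\in G$ would have $r^i_t=q^i_t$, and so $x^i_t\le y^i_t$ by (11). This is impossible because $y$ is feasible.

(b) *If $r^i_t>\pi_t$, then $t$ is blocked for $i$ at $x$.* Indeed, $a_{G,t}=0$ for every unsaturated constraint.

(c) *We have $\pi=p(\sigma(x))\le\bar\pi$.* Suppose that $p_t(\sigma_t(x))>\bar\pi_t$, so that $\pi_t=\bar\pi_t$. A vehicle for which $t$ is not blocked at $y$ has $r^i_t=q^i_t$, and so $x^i_t\le y^i_t$ by (11). The remaining vehicles form the union of the groups saturated in slot $t$ at $y$. Since $\mathcal L$ is laminar, the maximal such groups are disjoint. Each of them has $\sigma_{G,t}(x)\le K_{G,t}=\sigma_{G,t}(y)$ by (a). Adding up gives $\sigma_t(x)\le\sigma_t(y)$. Hence $p_t(\sigma_t(x))\le\pi^0_t\le\bar\pi_t$, a contradiction.

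*The limit.* Let $\eta\to0$ along a sequence on which $x$, $\pi$ and $r$ converge. There are finitely many constraints, so (a), (b) and (c) hold in the limit. Moreover each $x^i$ now minimizes $r^{i\top}\xi$ over $\mathcal X^i$.

A feasible deviation $\xi$ of vehicle $i$ has $\xi_t\le x^i_t$ in its blocked slots. By (b),
$$\pi^\top(\xi-x^i)\ge r^{i\top}(\xi-x^i)\ge0 .$$
So $x$ is a Wardrop equilibrium. By (c), $\alpha(\sigma_t(x)-\sigma_t(y))_+\le\bar\pi_t-\pi^0_t$ for every $t$. The two loads have the same total, so (9) gives $\|\sigma(x)-\sigma(y)\|_1\le\Gamma$. ∎

### Proof of the last claim of Theorem 2

Let all capacities exceed $1$, and let $p_t(z)=z+d_t$. Split the fleet into $n-1$ equal classes. Class $t$ needs energy $1$ and may use slots $t$ and $t+1$ at rate $1$. Thus $\alpha=L=\tilde x^0=1$.

Let $y$ be the profile in which class $t$ charges $3/4$ in slot $t$ and $1/4$ in slot $t+1$. Choose $d$ so that $p_t(\sigma_t(y))=2+t/(2M)$. Each vehicle has equal Nash marginal costs in its two slots, so $y$ is a Nash equilibrium.

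Now let each vehicle of class $t$ move $(n-1)\,t(n-t)/(4M)\le1/4$ from slot $t+1$ to slot $t$. The load of slot $t$ changes by $(n+1-2t)/(4M)$, and all prices become equal. The new profile is a Wardrop equilibrium. No constraint can be saturated, so its average is the only point of $\Sigma_{\rm W}$ [1, Theorem 1]. Therefore
$$e(\Sigma_{\rm N},\Sigma_{\rm W})\ge\sum_{t=1}^n\frac{|n+1-2t|}{4M}=\frac{\lfloor n^2/2\rfloor}{4M}\ge\frac\Gamma8. \qquad ∎$$

## References

[1] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour and J. Lygeros, "Nash and Wardrop equilibria in aggregative games with coupling constraints," *IEEE Trans. Automatic Control*, vol. 64, 2019. arXiv:1702.08789.

[2] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave $N$-person games," *Econometrica*, vol. 33, 1965.

[3] P. T. Harker, "Generalized Nash games and quasi-variational inequalities," *European J. Operational Research*, vol. 54, 1991.

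[4] K. Nabetani, P. Tseng and M. Fukushima, "Parametrized variational inequality approaches to generalized Nash equilibrium problems with shared constraints," *Computational Optimization and Applications*, vol. 48, 2011.

[5] A. Parusiński, "Lipschitz stratification of subanalytic sets," *Ann. Sci. École Norm. Sup.* (4), vol. 27, pp. 661–696, 1994.

[6] A. Haurie and P. Marcotte, "On the relationship between Nash–Cournot and Wardrop equilibria," *Networks*, vol. 15, 1985.

[7] P. Jacquot, C. Wan, O. Beaude and N. Oudjane, "Efficient estimation of equilibria in large aggregative games with coupling constraints," arXiv:1911.10571.

[8] H. Peng, G. Chen, G. Belgioioso and K. H. Johansson, "Distributed algorithm for robust Wardrop equilibrium in uncertain aggregative congestion games," arXiv:2606.01594.

[9] P. Jacquot and C. Wan, "Nonatomic aggregative games with infinitely many types," arXiv:1906.01986.

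[10] J. R. Correa, A. S. Schulz and N. E. Stier-Moses, "Selfish routing in capacitated networks," *Mathematics of Operations Research*, vol. 29, 2004.

[11] G. Debreu, "Economies with a finite set of equilibria," *Econometrica*, vol. 38, 1970.

[12] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, 1969.

[13] T. Harks, "Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games," arXiv:2611.25757.

[14] A. S. Kelso and V. P. Crawford, "Job matching, coalition formation, and gross substitutes," *Econometrica*, vol. 50, 1982.

[15] J. H. Drèze, "Existence of an exchange equilibrium under price rigidities," *International Economic Review*, vol. 16, 1975.
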